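# Learning Balls of Strings from Sublinearly Many Edit Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

A ball of strings is the set of strings within edit distance $r$ of a centre of length $n$. Becerra-Bonache, de la Higuera, Janodet and Tantini showed that such a ball can be identified with $O(|\Sigma|+n+r)$ correction queries. We lower this bound, for the same distance and the same adversarial Oracle, to
$$O\left(\frac{m\log\sigma}{\log m}+\log\log r\right),\qquad m=\min(n,r),\quad \sigma=\min\left(|\Sigma|,\,2+\lfloor r/n\rfloor\right).$$
The algorithm is deterministic and runs in time polynomial in $|\Sigma|+n+r$. We also prove that $\Omega(k/\log k)$ queries are necessary, where $k=\min(n,\sqrt r)$. Hence, over a fixed alphabet and for every polynomial $q$ of degree at least two, the query complexity of the balls with $r\le q(n)$ is $\Theta(n/\log n)$. When $r\le n$, the algorithm uses $O(1+r/\log r)$ queries, whatever the length of the centre and the size of the alphabet.

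**Keywords:** grammatical inference, correction queries, edit distance, balls of strings, query complexity

## 1. Introduction

Suppose that you have forgotten a password, and that the machine guarding it is unusually kind. It forgives up to $r$ typing mistakes. If you make more, it displays an acceptable string as close as possible to your attempt. Getting in is easy. But how many attempts do you need to find out what the password really was?

This is the problem of learning a *ball of strings* from *correction queries*, studied by Becerra-Bonache et al. (2008). A Learner (he) submits strings to an Oracle (she), who accepts or corrects them. Their main result (Proposition 16 and Theorem 18) is that $O(|\Sigma|+n+r)$ queries suffice when the centre has length $n$. This is polynomial for the *$q$-good* balls, where $r\le q(n)$ for a fixed polynomial $q$, and linear for the *very good* balls, where $r\le n$.

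Our first aim is to reduce this number. Their algorithm obtains one string containing the centre and then examines its letters one by one. Ours obtains two such strings, chosen so that the centre is a longest common subsequence of them. It then examines many places with a single query.

Our second aim is to find out where such improvements must stop. A correction is a whole string, so one might hope that a handful of them would always be enough. We show that the Oracle can prevent this by choosing well among the possible corrections. Table 1 summarizes the results.

| Balls | Becerra-Bonache et al. | New upper bound | New lower bound |
|---|---|---|---|
| $q$-good, $\deg q\ge2$, fixed alphabet | $O(q(n))$ | $O(n/\log n)$ | $\Omega(n/\log n)$ |
| $q$-good, $\deg q\ge2$, any alphabet | $O(s+q(n))$ | $O(n)$ | $\Omega(n/\log n)$ |
| very good, any alphabet | $O(s+n)$ | $O(1+r/\log r)$ | $\Omega(\sqrt r/\log r)$ |
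| $r\ge n^2$, fixed alphabet | $O(r)$ | $O(n/\log n+\log\log r)$ | matching, in polynomial time |

*Table 1: Numbers of correction queries, with $s=|\Sigma|$.*

Section 2 discusses earlier work and Section 3 fixes the definitions. In Section 4 we build the tools (4.1), give the algorithm (4.2) and apply it to the good balls (4.3). The lower bounds are proved in Section 5, and Section 6 lists what remains open.

## 2. Motivations and Related Work

### 2.1 What Is Known about Corrections?

To our knowledge, the bound $O(|\Sigma|+n+r)$ has not been improved for the standard edit distance. Becerra-Bonache et al. (2008, Theorem 24) do reach a logarithmic number of queries for good balls over at least three letters, but they change the distance: a substitution has an irrational weight below 1. Our lower bound shows that no logarithmic bound holds with unit weights.

Other learning paradigms for balls are compared by de la Higuera et al. (2008). Mousawi et al. (2026) study a generalization of correction queries for a different class, the shuffle ideals.

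### 2.2 Is a Correction More than a Distance?

Hu et al. (2023) recover a binary string of length at most $n$ from $n+2$ adaptive queries for its edit distance to chosen strings. Hu et al. (2026) do so with $2n+2$ non-adaptive queries. Counting the possible answers gives a lower bound of $\Omega(n/\log n)$ in that model.

Corrections differ from distances in both directions. Inside the ball, the Oracle reveals no distance. Outside, she may have exponentially many possible answers, so the counting argument does not apply directly. Our algorithm uses this extra information. Indeed, distances alone need $\log_3 n$ queries to separate the $n$ binary strings of length $n$ with a single 1, whereas we learn every ball of radius 1 with $O(1)$ corrections.

### 2.3 Which Ideas Are Borrowed?

The logarithmic saving comes from coin weighing (Lindström, 1965; Cantor and Mills, 1966; Bshouty, 2009). That technique requires additive measurements, and most of our work consists in making the edit distance additive.

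Following diagonals greedily, and treating periodic and aperiodic factors separately, are classical in approximate string matching (Landau and Vishkin, 1989; Cole and Hariharan, 2002). We also use the halving method of group testing (Hwang, 1972). Subsequence tests through the edit distance appear in Hu et al. (2023), and queries with a constant tail in Hu et al. (2026).

## 3. Definitions

The alphabet $\Sigma$ has $s\ge2$ letters, including 0 and 1. We order it totally, and $\pi$ denotes the string of all its letters in increasing order. The empty string is $\lambda$, and $x[i..j]$ is the factor of $x$ from position $i$ to position $j$. An integer $\rho\ge1$ is a *period* of $x$ if $x[l]=x[l+\rho]$ whenever both are defined. In asymptotic bounds, $\log x$ means $\log_2\max(2,x)$.

We write $x\preceq w$ if $x$ is a subsequence of $w$, that is, if there is an *embedding* of $x$ in $w$: an increasing map of positions that preserves letters. The *leftmost* embedding sends $i$ to the least $l$ such that $x[1..i]\preceq w[1..l]$. We let it send 0 to 0.

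### 3.1 Edit Distance and Excess

The edit distance $d(x,w)$ is the least number of insertions, deletions and substitutions turning $x$ into $w$. An *alignment* of $x$ with $w$ is an increasing partial map from the positions of $x$ to those of $w$. It costs 2 for each unmapped position of $x$, and 1 for each position mapped to a different letter. The *excess* $e(x,w)$ is the least cost of an alignment. Counting the insertions gives
$$d(x,w)=|w|-|x|+e(x,w).$$
We use the following standard facts.

**Proposition 1**

1. *$e(x,w)=0$ iff $x\preceq w$. If $v\preceq w$, then $e(x,w)\le e(x,v)\le2|x|$.*
2. *$e(xx',w)=\min_{w=vv'}\big(e(x,v)+e(x',v')\big)$ and $e(x,vv')=\min_{x=yy'}\big(e(y,v)+e(y',v')\big)$.*
3. *$e(zxz',zwz')=e(x,w)$.*

### 3.2 Balls and Queries

The target is $B_r(o)=\{w\in\Sigma^*:d(o,w)\le r\}$. It determines the pair $(o,r)$ (Becerra-Bonache et al., 2008, Theorem 5). Throughout,
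$$n=|o|,\qquad m=\min(n,r),\qquad \sigma=\min\left(s,\,2+\lfloor r/n\rfloor\right),$$
with $\sigma=2$ if $n=0$. The polynomials $q$ defining good balls have a positive leading coefficient.

The Learner knows only $\Sigma$. The answer $\mathrm{CQ}(w)$ to a query $w$ is YES if $w$ is in the ball. Otherwise it is a *correction*: any string of the ball at minimum distance from $w$, chosen by the Oracle.

**Lemma 2 (Becerra-Bonache et al., 2008, Lemma 10)** *The corrections of $w\notin B_r(o)$ are exactly the strings $y$ with $d(o,y)=r$ and $d(y,w)=d(o,w)-r$.*

## 4. Identifying Balls with Few Corrections

The plan is to cut the centre into unknown segments separated by known ones, called anchors. The anchors keep alignments from sliding. The effects of tests made in different segments then add up, and coin weighing separates them again.

### 4.1 Technicalities

We first find $n$, $r$ and two special strings containing the centre. Next we show how to read any chosen part of the centre cheaply. Finally we construct the anchors and use them to run tests in parallel.

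#### 4.1.1 Finding the Length and the Radius

This step adapts Proposition 14 and Lemma 15 of Becerra-Bonache et al. (2008).

**Lemma 3** *With $O(\log\log r)$ queries, the Learner finds $n$, $r$ and a string $u_0$ of length $n+r$ such that $o\preceq u_0$.*

**Proof** The query $\lambda$ reveals $n_0=\max(0,n-r)$. The Learner then submits $\pi^N$ for $N=n_0+2^{2^i}$, $i=0,1,\dots$, until he receives a correction $u_0$ shorter than $N$. As $n+r\le n_0+2r$, this happens at the latest when $2^{2^i}>2r$.

Every string $y$ of length at most $N$ is a subsequence of $\pi^N$, at distance $sN-|y|$ from it. If $|u_0|<n+r$, the ball would contain a string of length $|u_0|+1$, which would be closer to the query. So $|u_0|=n+r<N$, and $d(o,u_0)\le r$ forces $o\preceq u_0$.

Let $\pi_0$ be $\pi$ without the letter 0. The strings $0^N$ and $\pi_0^N$ are too long to be in the ball. For each of them, $|w|-d(o,w)$ is the number of positions of $o$ whose letter occurs in $w$. By Lemma 2, the two values of $|w|-d(w,\mathrm{CQ}(w))$ add up to $n+2r$. Together with $n+r$, this gives $n$ and $r$. ∎

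If $n=0$ or $r=0$, the ball is now known, so assume $m\ge1$. Put $N=n+r+1$ and
$$E(w)=\max\left(e(o,w0^N),\,e(o,w1^N)\right).$$
Both strings lie outside the ball, so two queries measure $E(w)$, by Lemma 2. Moreover, $E(w)=0$ iff $o\preceq w$, because one of the two tails does not contain the last letter of $o$.

#### 4.1.2 Two Tight Covers of the Centre

Let $\lhd$ be one of the *orders* $<$, $>$, $\ge$ on $\Sigma$. A *turn* of $x$ is an index $i<|x|$ for which $x[i]\lhd x[i+1]$ fails. The turns cut $x$ into *blocks*, and $\tau_\lhd(x)$ denotes the number of turns. Deleting a letter lowers $\tau_\lhd$ by at most 2. By transitivity, it never raises $\tau_\lhd$.

Let $\Pi_<=\pi$, let $\Pi_>$ be its reversal, and let $\Pi_\ge$ be $\Pi_>$ with each letter repeated $n$ times. The string $\Pi_\lhd$ has no turn, and every string of length at most $n$ without a turn embeds in it. Hence, for $1\le|x|\le n$,
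$$x\preceq\Pi_\lhd^{\,b}\iff\tau_\lhd(x)<b.\tag{1}$$

**Definition 4 (Tight Cover)** *A string $u$ is a $\lhd$-tight cover if $o\preceq u$ and $\tau_\lhd(u)=\tau_\lhd(o)$.*

**Lemma 5** *With $O(\log m)$ queries, the Learner finds a $\lhd$-tight cover of length at most $n+r$. If $\lhd$ is $<$ or $>$, this cover has length at most $\sigma n$, and $o$ has only one embedding in it.*

**Proof** The number $\tau_\lhd(o)$ lies both in $[0,n-1]$ and in $[\tau_\lhd(u_0)-2r,\tau_\lhd(u_0)]$. The Learner finds it by binary search, using (1). He submits $w=\Pi_\lhd^{\tau_\lhd(o)+1}$. Let $u$ be the correction, or $w$ itself if the answer is YES.

In both cases $d(o,u)+d(u,w)=d(o,w)=|w|-n$, so $e(o,u)=e(u,w)=0$. Thus $o\preceq u\preceq w$, and $u$ is tight. It belongs to the ball, so $|u|\le n+r$.

For a strict order, $|u|\le\min(sn,n+r)\le\sigma n$. Any embedding sends different blocks of $o$ into different blocks of $u$, in order. The two strings have equally many blocks, so the $i$-th block goes into the $i$-th block. There the letters are distinct, which determines the embedding. ∎

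Call the ball *narrow* if $r<n$, and *wide* otherwise. The Learner computes a $<$-tight cover $u$. He also computes a cover $u'$, which is $\ge$-tight if the ball is narrow and $>$-tight if it is wide. Let $p$ and $p'$ be the leftmost embeddings of $o$ in $u$ and $u'$.

In both cases, each cover has at most $n+m\sigma$ letters. Also, two adjacent letters always form a turn for at least one of the two chosen orders.

**Lemma 6** *If the ball is narrow, then $o$ is a longest common subsequence of $u$ and $u'$.*

**Proof** Two adjacent letters form a turn for exactly one of $<$ and $\ge$. So every nonempty common subsequence $y$ satisfies
$$|y|-1=\tau_<(y)+\tau_\ge(y)\le\tau_<(u)+\tau_\ge(u')=n-1.\qquad∎$$

For instance, with the binary ball $B_1(0110)$, the Learner may get $u=01010$ and $u'=10110$. Both $0110$ and $1010$ are longest common subsequences, so there is still work to do.

#### 4.1.3 Probing the Centre

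**Lemma 7**

1. *Given $1\le i\le j\le n$ and a string $v$, the Learner decides whether $o[i..j]\preceq v$ with $O(\log m)$ queries.*
2. *Given $1\le i\le n$, he finds $p(i)$, $p'(i)$ and $o[i]$ with $O(\log(m\sigma))$ queries. We call this a* probe *at $i$.*

**Proof** Let $a_l=1+\tau_<(o[1..l])$ and $b_l=1+\tau_\ge(o[1..l])$. Both sequences are nondecreasing, and $a_l+b_l=l+1$. The values $a_n$ and $b_n$ are known.

*Claim: any $a_l$ can be found with $O(\log m)$ queries.* Let $a\ge0$ and $b=l-a$, with $0\le b\le b_n$. By (1), the longest prefix of $o$ that embeds in $\Pi_<^a$ consists of the positions $k$ with $a_k\le a$. The longest suffix that embeds in $\Pi_\ge^{b_n-b}$ consists of those with $b_k>b$.

If $a_l\le a$, then $b_l>b$, and position $l$ is in both. If $a_l>a$, then $b_l\le b$, and it is in neither. Therefore
$$a_l\le a\iff o\preceq\Pi_<^a\,\Pi_\ge^{b_n-b}.$$
For other values of $a$, the comparison follows from $\max(1,l+1-b_n)\le a_l\le l$. Since $o[1..l]\preceq u_0[1..l+r]$, the number $a_l$ lies in a known interval of length at most $\min(n,2r)$. Binary search proves the claim.

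If $j<n$, the Learner finds $a_j$ and $a_{j+1}$. He then knows the order $\lhd\in\{<,\ge\}$ for which $j$ is a turn, and the number $b$ of blocks of $o[j+1..n]$ for this order. By (1), $o[j+1..n]$ embeds in $V=\Pi_\lhd^b$, but $o[j..n]$ does not. If $j=n$, take $V=\lambda$.

Symmetrically, he gets a string $U$ in which $o[1..i-1]$ embeds but $o[1..i]$ does not. Then $o\preceq UvV$ iff $o[i..j]\preceq v$, which proves the first part.

Finally, $p(i)$ is the least $l\in[i,i+|u|-n]$ such that $o[1..i]\preceq u[1..l]$. Binary search finds it, with the same $V$ in every test. The same works for $p'(i)$, and $o[i]=u[p(i)]$. ∎

#### 4.1.4 Only Few Positions Matter

A binary search over all positions would cost a factor $\log n$, which is too much when $r$ is small. We avoid it as follows. Call $(p(i)-i,\,p'(i)-i)$ the *offset* of $o$ at $i$.

**Lemma 8** *In polynomial time and without any query, the Learner can partition $[1,n]$ into $O(m^4)$ intervals, called* cells, *on each of which the offset of $o$ is constant.*

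**Proof** For a wide ball, take singletons. Assume that the ball is narrow.

A *pair* is any $(\alpha,\beta)$ with $0\le\alpha\le|u|-n$ and $0\le\beta\le|u'|-n$. Its *slant* is $\alpha-\beta\in[-r,r]$. It *agrees* at $i\in[1,n]$ if $u[i+\alpha]=u'[i+\beta]$.

Every longest common subsequence $x$ of $u$ and $u'$ has offsets, defined by its own leftmost embeddings. Its offset at $i\ge1$ is a pair that agrees at $i$. Call $i$ a *jump* of $x$ if the offsets at $i-1$ and $i$ differ. Both coordinates are nondecreasing, so there are at most $2r$ jumps. Moreover:

(∗) *If the offset of $x$ at $i-1$ agrees at $i$, then $i$ is not a jump of $x$.*

Indeed, let $c$ be the common next letter of $u$ and $u'$. If $x[i]\ne c$, then $x[1..i-1]\,c\,x[i..n]$ is a longer common subsequence.

It is enough to mark $O(r^4)$ indices that include all the jumps of $o$, and to start a new cell at each of them.

*Step 1: reduction to $O(r^2)$ pieces.* The Learner computes any longest common subsequence. Its jumps divide $[1,n]$ into at most $2r+1$ intervals. On each such interval $Q$, a known pair $\gamma$ agrees everywhere. Mark the first $r$ and the last $r$ indices of $Q$, and let $Q'$ be the rest.

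A pair with the slant of $\gamma$ has the form $\gamma+(k,k)$ with $|k|\le r$, so it agrees throughout $Q'$. By (∗), once the offset of $o$ has this slant at an index of $Q'$, the string $o$ has no later jump in $Q'$.

Cut $Q'$ from left to right into *pieces*. Each piece is the shortest nonempty interval on which no pair of another slant agrees everywhere; the last piece may be incomplete. On a complete piece without a jump of $o$, the offset of $o$ is constant and agrees everywhere, so it has the slant of $\gamma$. Hence, if a piece contains a jump of $o$, so do all earlier pieces. Only the first $2r$ pieces can therefore contain jumps.

*Step 2: inside a piece.* Let $[g,h+1]$ be one of these pieces. If it has more than one element, two pairs with distinct slants $D,D'$ agree on $[g,h]$. For $l\in[g+r,h]$, this gives
$$u[l]=u'[l-D]=u'[l-D'],\qquad u'[l]=u[l+D]=u[l+D'].$$
Put $\rho=|D-D'|\le2r$. Combining these equalities gives $u[l]=u[l-\rho]$ and $u'[l]=u'[l-\rho]$ for $l\in[g+2r,h-r]$. So, for $i\in[g+2r,h-2r]$, any pair agrees at $i$ iff it agrees at $i-\rho$.

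Suppose that such an $i$ is a jump of $o$. By (∗), the offset at $i-1$ disagrees at $i$, hence at $i-\rho$. It thus differs from the offset at $i-\rho$, and there is another jump strictly between $i-2r$ and $i$. There are at most $2r$ jumps, so repeating the argument shows that $i<g+2r+4r^2$.

It suffices to mark the first $6r^2$ and the last $2r+1$ indices of each of the $O(r^2)$ pieces. ∎

Notice that one probe reveals a whole cell, since $o[l]=u[l+p(i)-i]$ when $l$ and $i$ are in the same cell.

#### 4.1.5 Anchors

Fix
$$t=\lceil m^{1/6}\rceil+1,\qquad H=3t^2,\qquad G=6H+3.$$

**Definition 9 (Anchor)** *A* phrase *is a factor of $o$ with no period in $[1,2G]$. An* anchor *is a factor of $o$ made of $8G+1$ consecutive phrases. Its three* guards *are the prefixes of length $G$ of its phrases number $1$, $4G+1$ and $8G+1$.*

A phrase is necessarily longer than $2G$, so the guards exist. A guard contains $6H+2$ pairs of adjacent letters, hence at least $3H+1$ turns for one of the two chosen orders. Two of the three guards have this property for the same order. We select two such guards, and call the corresponding cover, $u$ or $u'$, the *type* of the anchor. At least $4G-1$ whole phrases lie between the selected guards.

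We state the next lemma for $u$. It holds for $u'$ with the same proof.

**Lemma 10** *Consider an anchor of type $u$. Let $w$ be obtained by deleting letters from $u$ so that the letters at positions $p(l)$, for $l$ in the anchor, are kept and become consecutive. Let $f$ be an alignment of $o$ with $wc^N$, where $c\in\Sigma$. Call a position of $o$* sound *if $f$ maps it to an equal letter of $w$. If at most $H$ positions are unsound, then $f$ maps some position of the anchor to its own copy.*

**Proof** Name the letters of $w$ by their positions in $u$, and count turns for the order of $u$. Let $g$ be the first position of the left selected guard, and $g'$ the last position of the right one.

At least $H+1$ positions $i$ of the left guard satisfy $\tau(o[g..i])>2H$. Choose a sound one. Suppose that $f(i)<p(g)$. Then the sound letters of $o[1..i]$, followed by $o[g..n]$, form a subsequence of $u$. Its number of turns is at least
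$$\tau(o[1..i])-2H+\tau(o[g..n])=\tau(o)+\tau(o[g..i])-2H>\tau(o),$$
which contradicts tightness. So $f(i)\ge p(g)$. Symmetrically, some sound position $i'$ of the right guard has $f(i')\le p(g')$.

Every mapped position $l\in[i,i']$ therefore lands in the copy of $o[g..g']$. Write $f(l)=p(l+\delta(l))$. Then $\delta(i)>-G$ and $\delta(i')<G$.

From one mapped position to the next, $\delta$ gains the number of letters of $w$ that are skipped, and loses the number of unmapped positions of $o$ in between. The total loss is at most $H$. Hence $|\delta|<G+H\le2G$ throughout, and fewer than $2G+H$ letters are skipped.

Unsound positions and skips thus affect fewer than $2G+2H<4G-1$ of the phrases between the guards. On an unaffected phrase, $\delta$ is constant and $o[l+\delta]=o[l]$ for all its positions $l$. If $\delta\ne0$, the phrase has period $|\delta|\le2G$, which is excluded. So $\delta=0$ there. ∎

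We now place anchors so as to share the remaining work evenly. Define
$$\Psi(i)=\begin{cases}p(i)+p'(i)-2i&\text{for a narrow ball,}\\ i+(p(i)+p'(i))/\sigma&\text{for a wide ball.}\end{cases}$$
This function is nondecreasing and constant on cells, with $\Psi(0)=0$ and $\Psi(n)\le3m$. The *load* of $o[i+1..j]$ is $\Psi(j)-\Psi(i)$.

**Lemma 11** *With $O(m\log\sigma/\log m)$ queries, the Learner locates a factorization $o=x_1z_1\cdots x_kz_k$ in which $k\le3t$, each* segment *$x_j$ has load at most $m/t$, and $z_1,\dots,z_{k-1}$ are anchors. He learns all the strings $z_j$, all the boundaries, and the values of $p$ and $p'$ at the boundaries.*

**Proof** We first explain how to read a phrase starting at a given position. The Learner probes the next $2G$ letters. For each $\rho\le2G$, he looks for the first place where $o$ departs from the periodic continuation of the first $\rho$ of them.

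Lemma 7(1), applied to strings of equal length, tests equality. A binary search over the right ends of the cells thus finds the cell containing that place, and a probe reveals this cell. The longest of the $2G$ periodic factors, extended by one letter, is a phrase. The only exception is when the end of $o$ is reached, and then the whole suffix is known. The cost is $O(G\log m\log(m\sigma))$ queries.

Now suppose that $o[1..i]$ has been factorized. A binary search over the cells finds, with $O(\log m)$ probes, the largest $j\ge i$ such that $\Psi(j)-\Psi(i)\le m/t$. The next segment is $o[i+1..j]$, possibly empty. From position $j+1$, the Learner reads phrases until he has an anchor or reaches the end of $o$. He probes the new boundaries, and repeats until $o$ is exhausted.

Each step except the last raises $\Psi$ by more than $m/t$, so $k\le3t$. The total cost is
$$O\big(tG^2\log m\log(m\sigma)\big)=O\big(m^{5/6}\log^2m\,\log\sigma\big),$$
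which is within the stated bound. ∎

#### 4.1.6 Testing Many Segments at Once

The next lemma is a form of known coin-weighing results (Lindström, 1965; Bshouty, 2009). We include a proof along their lines for completeness.

**Lemma 12** *At most $3t$ nonnegative integers with sum $\Phi$ can be found in polynomial time from $O((t+\Phi)/\log t)$ adaptively chosen subset sums.*

**Proof** Let $\nu$ be the least odd integer with $2^\nu\ge\sqrt t$.

*Claim: integers $\psi_i\in[0,b_i)$, with known bounds $2\le b_i\le2^{\nu/4}$, can be found from $O(2^\nu+\nu^{-1}\sum_i\log b_i)$ sums.*

Pack them greedily into bundles in which the product of the bounds is at most $2^{\nu/2}$. In every bundle but the last, this product exceeds $2^{\nu/4}$. So it suffices to decode up to $2^{\nu-1}$ bundles with $2^\nu$ sums.

Label these bundles by distinct sets $A\subseteq\{1,\dots,\nu\}$ with $|A|>\nu/2$. For an unknown $\psi_i$ in the bundle $A_i$, let $c_i$ be the product of the earlier bounds in that bundle. As $c_i\le2^{|A_i|-1}$, we can choose a family $\mathcal F_i$ of $c_i$ subsets of $A_i$ of even size. For each $Y\subseteq\{1,\dots,\nu\}$, ask for the sum $S(Y)$ of the $\psi_i$ with $Y\cap A_i\in\mathcal F_i$.

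Consider $\sum_{Y\subseteq A}(-1)^{|Y|}S(Y)$. A bundle $A'$ that does not contain $A$ contributes 0, as one sees by toggling an element of $A\setminus A'$. The bundle $A$ contributes $\sum_{A_i=A}c_i\psi_i$, a mixed-radix expansion that determines its members. Decoding by decreasing $|A|$ proves the claim.

Now put the unknown integers at the leaves of a balanced binary tree. Ask for their total, and descend level by level. If the nodes of a level have sums $\Phi_i$, their left children have sums in $[0,\Phi_i]$, and these determine the sums of the right children.

Ignore the nodes with $\Phi_i=0$. Among the others, at most $2\Phi/2^{\nu/4}$ have $\Phi_i+1>2^{\nu/4}$; treat these individually. Apply the claim to the rest. At depth $l$,
$$\sum_i\log_2(1+\Phi_i)=O\Big(\sum_i\sqrt{\Phi_i}\Big)=O\big(\sqrt{2^l\Phi}\big).$$
Summing over the levels gives
$$O\Big(\sqrt{t\Phi}/\log t+\big(\sqrt t+\Phi t^{-1/8}\big)\log t\Big)=O\big((t+\Phi)/\log t\big).\qquad∎$$

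For a segment $x_j=o[i+1..i']$, the Learner knows the strings
$$u_j=u[p(i)+1..p(i')],\qquad u'_j=u'[p'(i)+1..p'(i')].$$
The segment embeds in each of them, but in none of their proper prefixes. Let $J$ be the set of $j<k$ such that $z_j$ has type $u$. Again, what follows holds equally for $u'$.

**Proposition 13** *Given strings $v_j\preceq u_j$ for $j\in J$, the Learner answers all the questions "$x_j\preceq v_j$?" with $O((t+\Phi)/\log t)$ queries, where $\Phi=\sum_{j\in J}e(x_j,v_j)$.*

**Proof** For $S\subseteq J$, let $w_S$ be the string $u_1z_1\cdots u_kz_k$ with $u_j$ replaced by $v_j$ for each $j\in S$.

For $j\in J$, let $i$ be the preceding element of $J$, or 0 if there is none. Put
$$O_j=\Big(\prod_{i<l<j}x_lz_l\Big)x_j,\qquad W_j=\Big(\prod_{i<l<j}u_lz_l\Big)v_j,\qquad \varphi_j=e(O_j,W_j).$$
Embedding $O_j$ greedily from the left uses up each $u_l$ and each $z_l$ exactly. So $\varphi_j=0$ iff $x_j\preceq v_j$. Proposition 1 also gives $\varphi_j\le e(x_j,v_j)$ and
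$$E(w_S)\le\sum_{j\in S}\varphi_j.\tag{2}$$

The Learner first measures $E(w_J)$. If it exceeds $t^2$, then $\Phi>t^2$. He answers each question separately by Lemma 7, with $O(t\log m)=O(\Phi/\log t)$ queries.

Otherwise $E(w_S)\le t^2$ for every $S$, because $w_J\preceq w_S$. We show that (2) is then an equality.

Take optimal alignments of $o$ with $w_S0^N$ and with $w_S1^N$. Suppose that both map more than $2t^2$ positions into the tail. In both, each of the last $2t^2+1$ positions of $o$ is then unmapped or mapped into the tail. Such a position has a positive cost in at least one of the two alignments. Their total cost would exceed $2t^2$, which is impossible.

So one of the alignments maps at most $2t^2$ positions into the tail, and has at most $3t^2=H$ unsound positions. By Lemma 10, it maps a position of every $z_j$, $j\in J$, to its own copy. Cut the alignment at these positions.

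For $j\in S$, the part ending in $z_j$ aligns $zO_jz'$ with $zW_jz'$, for some strings $z,z'$. By Proposition 1(3), it costs at least $\varphi_j$. This proves equality in (2).

Every subset sum of the $\varphi_j$ now costs two queries, and Lemma 12 concludes. ∎

### 4.2 An Algorithm to Learn the Balls

It remains to learn one segment from tests of small excess. We describe the procedures with tests taken inside $u_j$. When $j<k$ and $z_j$ has type $u'$, the roles of $u_j$ and $u'_j$ are exchanged.

**Procedure NARROW.** Start with $a=u_j$ and $b=u'_j$. While both are longer than $x_j$, let $l$ be the first position where they differ. Test whether $x_j$ embeds in $a$ without its $l$-th letter. If so, delete that letter from $a$; otherwise delete the $l$-th letter of $b$. At the end, return the one that has length $|x_j|$.

On the earlier example, $a=01010$, $b=10110$ and $l=1$. The test $0110\preceq1010$ fails, so $b$ becomes $0110$, which is returned.

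**Procedure WIDE.** Divide the positions of $u_j$ into $\lceil|u_j|/\sigma\rceil$ intervals of length at most $\sigma$. Perform $1+\lceil\log_2\sigma\rceil$ phases. In each phase, test for every current interval $I$ whether $x_j$ embeds in $u_j$ without the positions of $I$. If so, discard $I$; otherwise halve it, or keep it if it is a singleton. At the end, return the letters at the remaining positions.

**Algorithm 1** IDF_ANCHORED

**Require:** The alphabet $\Sigma$
**Ensure:** The representation $(o,r)$ of the target ball

1. Find $n$, $r$ and $u_0$ (Lemma 3). If $n=0$, return $(\lambda,r)$. If $r=0$, return $(u_0,0)$.
2. Find the covers $u,u'$ (Lemma 5) and the cells (Lemma 8).
3. Locate the factorization $x_1z_1\cdots x_kz_k$ (Lemma 11).
4. Select NARROW if $r<n$, and WIDE otherwise.
5. For each of the two types, run this procedure simultaneously on all the segments $x_j$, $j<k$, whose anchor $z_j$ has that type. In each round, answer one test per segment by Proposition 13. A segment with no pending test submits its whole cover, which has excess 0.
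6. Run the procedure on $x_k$, answering its tests by Lemma 7.
7. Return $(x_1z_1\cdots x_kz_k,\,r)$.

**Theorem 14** *For every alphabet with at least two letters, every ball $B_r(o)$ and every choice of corrections,* IDF_ANCHORED *returns $(o,r)$ after*
$$O\left(\frac{m\log\sigma}{\log m}+\log\log r\right)$$
*queries. The implied constant is absolute, and the running time is polynomial in $s+n+r$.*

**Proof** Steps 1 to 3 are within the bound, by the lemmas they cite. Note that $\log t=\Theta(\log m)$.

*Narrow balls.* We show that $x_j$ remains a longest common subsequence of $a$ and $b$. Initially this follows from Lemma 6, since a longer one could replace $x_j$ in $o$.

While both strings are longer than $x_j$, neither is a prefix of the other, so $l$ exists. If two strings begin with the same letter, each of their longest common subsequences begins with it too, as otherwise it could be prepended. By induction, $x_j=a[1..l-1]\,x'$ for some $x'$.

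If the test succeeds, $x_j$ still embeds in the shortened $a$. If it fails, $x'$ must begin with $a[l]\ne b[l]$, so $x_j$ embeds in the shortened $b$. Deletions create no new common subsequences. The invariant thus holds, and the output is $x_j$.

There are at most $|u_j|+|u'_j|-2|x_j|\le m/t$ tests, each of excess at most 2. For each type, Step 5 therefore has at most $m/t$ rounds, and each round costs $O(t/\log t)$ queries. The total is $O(m/\log m)$.

*Wide balls.* By Lemma 5, $x_j$ has only one embedding in $u_j$. Let $X$ be its image. The test on $I$ succeeds iff $I\cap X=\emptyset$, and its excess is at most $2|I\cap X|$. The last phase tests only singletons, so the output is $x_j$.

The bound on the load gives $|X|\le m/t$ and $|u_j|/\sigma\le m/t$. A phase thus has at most $2m/t+1$ tests per segment. We let all the segments of a type finish one phase before starting the next. The intervals of a phase are disjoint, so its excesses add up to at most $2n=2m$. By Proposition 13, a phase costs
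$$O\left(\frac{(2m/t+1)\,t+2m}{\log t}\right)=O\left(\frac m{\log m}\right)$$
queries, and there are $O(\log\sigma)$ phases.

In both cases, Step 6 makes $O((m/t+1)\log\sigma)$ tests at $O(\log m)$ queries each, which is within the bound.

Finally, all the queries have length polynomial in $s+n+r$. The computations are edit distances, one longest common subsequence, scans of known strings and the decoding of Lemma 12. All take polynomial time. ∎

### 4.3 Consequences for the Good Balls

If $r\le q(n)$, then $\log\log r=O(\log\log n)$ and $\log\sigma=O(\log m)$. If $r\le n$, then $\sigma\le3$. Theorem 14 therefore strengthens Theorem 18 of Becerra-Bonache et al. (2008) as follows.

**Corollary 15**

- *For every fixed polynomial $q$, the $q$-good balls are identifiable in polynomial time with $O(n/\log n)$ correction queries over a fixed alphabet, and with $O(n)$ queries independently of the alphabet. The Learner need not know $q$.*
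- *The very good balls are identifiable in polynomial time with $O(1+r/\log r)$ correction queries, independently of $n$ and of the alphabet.*

## 5. Can the Learner Do Better?

By Lemma 2, a correction lies on a shortest path from the centre to the query. The Oracle can hide the centre if the paths from many centres merge before leaving their balls. We show that a radius quadratic in the length of the hidden part leaves her enough room.

### 5.1 Shortening a Query

Let $F=\{01,10\}^k$, with $k\ge1$. We call the letters 0 and 1 *bits*. In any factor $x$ of a string of $F$, each bit occurs between $|x|/2-1$ and $|x|/2+1$ times.

**Lemma 16** *Every $w\in\Sigma^*$ has a subsequence $y$ of length at most $170k^2$ such that $e(h,y)=e(h,w)$ for all $h\in F$.*

**Proof** Consider the maximal runs of equal bits in $w$, ignoring the other letters. If there are at least $4k$ runs, let $y$ be an alternating subsequence of $4k$ bits. Every $h\in F$ embeds in it, and we are done. Assume that there are fewer runs.

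Deleting letters from a factor $v$ of $w$ is *harmless* if it preserves $e(x,v)$ for every factor $x$ of a string of $F$. By Proposition 1(2), it then preserves $e(h,w)$ for all $h\in F$.

Cut $w$ into fewer than $4k$ factors, each containing the bits of at most one run. If such a factor has at least $2k$ bits, all equal to $c$, replace it by $c^{2k}$. This is harmless: before and after, the excess of $x$ is the number of its letters different from $c$.

At most $8k^2$ bits remain. Cut the resulting string into at most $4k$ *windows* with exactly $2k$ bits each, followed by a remainder with fewer bits. Let $R(v)$ be the number of runs in the window $v$. Each cut splits at most one run, so $\sum_vR(v)\le8k$. A *gap* is a maximal factor without bits of a window or of the remainder.

Fix a window $v$, with $R=R(v)$, and a factor $x$ of a string of $F$. Mapping $x$ onto the first $|x|$ bits of $v$ shows that
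$$e(x,v)\le|x|/2+R.$$
Now take an alignment that maps $g\ge1$ letters of $x$ into one gap. The rest of $v$ splits into at most $R+1$ factors, each lacking one of the bits. The alignment splits $x$ accordingly.

The part of $x$ facing the gap has length at least $g$, and costs at least its length. Each other part $x'$ costs at least $|x'|/2-1$. The total cost is thus at least
$$|x|/2+g/2-(R+1).$$
So an optimal alignment has $g\le4R+2\le6R$.

The letters of a gap match no letter of $x$, so only their number matters. It is therefore harmless to truncate every gap of $v$ to at most $6R$ letters. The window then has length at most $2k+6R(2k+1)\le20kR$.

In the remainder, it is harmless to truncate every gap to at most $2k$ letters, which leaves at most $6k^2$ letters. The total length is at most $160k^2+6k^2$. ∎

### 5.2 An Oracle with Few Answers

**Theorem 17** *Let $s\ge2$, $k\ge1$, $n\ge2k$ and $r\ge170k^2$. Draw $o$ uniformly from $\{h0^{n-2k}:h\in F\}$. The Oracle has a rule for choosing corrections under which any Learner making at most $Q$ queries identifies $B_r(o)$ with probability at most $(16k^2)^Q/2^k$. This holds even if he is randomized, has unlimited time, and knows $n$ and $r$.*

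**Proof** Put $z=0^{n-2k}$ and fix a query $w$. We define valid answers for all the centres $o=hz$, using at most $16k^2$ different answers.

*Few ways to split the query.* By Proposition 1,
$$e(hz,w)=\min_{0\le j\le|w|}\big(e(h,w[1..j])+g(j)\big),\qquad g(j)=e(z,w[j+1..|w|]).$$
The first term is nonincreasing in $j$ and lies in $[0,4k]$. The function $g$ is nondecreasing and does not depend on $h$. So the largest minimizer $j$ satisfies $g(j)\le g(0)+4k$, and it is the last index at which $g$ takes that value. As $h$ varies, at most $4k+1$ indices $j$ arise.

*Merging the paths.* For each such $j$, write $w=w'w''$ with $|w'|=j$. Fix the subsequence $y_j$ of $w'$ given by Lemma 16. Also fix a shortest sequence of edit operations from $y_jz$ to $w$. If $j$ is the index of $h$, then
$$d(o,w)=d(h,w')+d(z,w'')=d(h,y_j)+d(y_j,w')+d(z,w'')\ge d(o,y_jz)+d(y_jz,w).$$
By the triangle inequality, equality holds. Moreover,
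$$d(o,y_jz)\le d(h,y_j)\le\max(2k,|y_j|)\le r.$$

*The answer.* If $w\in B_r(o)$, the Oracle says YES. Otherwise $1\le d(o,w)-r\le d(y_jz,w)$, and she returns the string of the fixed sequence that is at distance $d(o,w)-r$ from $w$. This string is at distance $r$ from $o$, so it is a correction by Lemma 2.

It depends only on $j$ and $d(o,w)$. Any two of our centres are within distance $2k$, so $d(o,w)$ takes at most $2k+1$ values. The number of answers is at most $(4k+1)(2k+1)+1\le16k^2$.

Once the random choices of the Learner are fixed, he has at most $(16k^2)^Q$ possible outputs. Each is right for at most one of the $2^k$ balls. ∎

Taking $k$ as large as allowed shows that $\Omega(\kappa/\log\kappa)$ queries are needed as $\kappa=\min(n,\sqrt r)$ grows. The two other ingredients of Theorem 14 cannot be removed either.

**Proposition 18** *Consider deterministic Learners.*

1. *If $n\ge1$ and $r\ge ns^n$, then $\Omega(n\log s/\log n)$ queries are needed in the worst case.*
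2. *Fix $\Sigma$ and $C\ge2$. Suppose that a Learner identifies every ball with queries of length at most $(n+r+2)^C$. Then he makes $\Omega(\log\log r)$ queries on every ball with $r\ge n$.*

**Proof** For the first part, fix a query $w$ and one optimal alignment with $w$ for each of the $s^n$ centres. The letters of $w$ used by these alignments form a subsequence $y$ of length at most $r$. For every centre, $e(o,y)=e(o,w)$. Hence $d(o,w)=d(o,y)+d(y,w)$, and $d(o,y)\le\max(n,|y|)\le r$. Answering along a fixed shortest path from $y$ to $w$, as above, makes the answer depend only on $e(o,w)\in[0,2n]$. So $Q$ queries suffice only if $(2n+1)^Q\ge s^n$.

For the second part, follow the run in which every answer is YES. Let $\ell_i$ be the greatest length of its first $i$ queries, with $\ell_0=0$. After these queries, both $B_{\ell_i}(\lambda)$ and $B_{\ell_i+1}(\lambda)$ remain possible. The Learner must therefore continue, and $\ell_{i+1}\le(\ell_i+2)^C$. A ball with $r\ge n$ contains every string of length at most $r$. On such a ball, the Learner follows this run until $\ell_i>r$, which requires $i=\Omega(\log\log r)$. ∎

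Combining Theorems 14 and 17 with Proposition 18 gives:

**Theorem 19** *Fix an alphabet with at least two letters.*

- *For every polynomial $q$ of degree at least two, $\Theta(n/\log n)$ correction queries are necessary and sufficient to identify the $q$-good balls with centres of length $n$.*
- *Among deterministic Learners that identify all balls in time polynomial in $n+r$, the optimal worst-case number of queries for $r\ge n^2$ is $\Theta(n/\log n+\log\log r)$.*

## 6. Discussion and Conclusion

Balls of strings can be learned from a sublinear number of corrections under the standard edit distance. Over a fixed alphabet, the query complexity of the $q$-good balls is now determined up to a constant factor for every $q$ of degree at least two.

We have not determined it for the very good balls. There it lies between $\Omega(\sqrt r/\log r)$ and $O(r/\log r)$. It is thus independent of the length of the centre and polynomial in the radius, but the exponent remains open.

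A second question concerns growing alphabets. We have shown that the factor $\log\sigma$ is necessary for exponentially large radii. We do not know whether it is necessary for polynomial ones.

Finally, our bounds are asymptotic, with large constants, and they assume an exact Oracle. Becerra-Bonache et al. (2008) observed experimentally that their algorithm tolerates approximate corrections. It would be interesting to obtain a provable guarantee of that kind with a sublinear number of queries.

## References

L. Becerra-Bonache, C. de la Higuera, J.-C. Janodet, and F. Tantini. Learning balls of strings from edit corrections. *Journal of Machine Learning Research*, 9:1841–1870, 2008.

N. H. Bshouty. Optimal algorithms for the coin weighing problem with a spring scale. In *Proc. of the 22nd Conference on Learning Theory (COLT'09)*, 2009.

D. G. Cantor and W. H. Mills. Determination of a subset from certain combinatorial properties. *Canadian Journal of Mathematics*, 18:42–48, 1966.

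R. Cole and R. Hariharan. Approximate string matching: A simpler faster algorithm. *SIAM Journal on Computing*, 31(6):1761–1782, 2002.

C. de la Higuera, J.-C. Janodet, and F. Tantini. Learning languages from bounded resources: The case of the DFA and the balls of strings. In *Proc. of the 9th International Colloquium on Grammatical Inference (ICGI'08)*, 2008.

Z. Hu, X. Li, D. P. Woodruff, H. Zhang, and S. Zhang. Recovery from non-decomposable distance oracles. In *Proc. of Innovations in Theoretical Computer Science (ITCS'23)*, 2023. arXiv:2209.05676.

Z. Hu, X. Li, D. P. Woodruff, H. Zhang, and S. Zhang. Near-optimal non-adaptive recovery for edit distance and dynamic time warping. arXiv:2612.19393, 2026.

F. K. Hwang. A method for detecting all defective members in a population by group testing. *Journal of the American Statistical Association*, 67:605–608, 1972.

G. M. Landau and U. Vishkin. Fast parallel and serial approximate string matching. *Journal of Algorithms*, 10(2):157–169, 1989.

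B. Lindström. On a combinatorial problem in number theory. *Canadian Mathematical Bulletin*, 8:477–490, 1965.

S. M. Mousawi, P. San Pietro, and S. Zilles. Learning shuffle ideals with membership queries and contrastive examples. arXiv:2609.32820, 2026.
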